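# Optimal Rates for Vector-Valued Spectral Algorithms in the Hard Learning Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which spectral regularization algorithms are minimax optimal for kernel regression with Hilbert space-valued output in the hard regime $\beta+p\le\alpha$. Here $\beta$, $p$ and $\alpha$ are the exponents of the source condition, the eigenvalue decay and the embedding property. For general filters, the known bound on the squared $\gamma$-norm error is $(\log^\theta n/n)^{(\beta-\gamma)/\alpha}$ with $\theta>1$. We prove two results. First, filters with a jump, such as principal component regression, suffer from a *resonance effect*: their worst-case rate is exactly $(\log n/n)^{(\beta-\gamma)/\alpha}$. Second, filters that are Hölder continuous of any order, including gradient descent and its accelerated variants, attain the minimax rate $n^{-(\beta-\gamma)/\alpha}$. A piecewise Hölder filter is therefore optimal if and only if it is continuous. The upper bounds hold in expectation, at every sample size, and require only bounded conditional variance.

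## 1 Introduction

We consider the estimation of the regression function $F_*(x)=\mathbb E[Y\mid X=x]$ when $Y$ takes values in a Hilbert space $\mathcal Y$. This problem underlies conditional mean embeddings, functional regression and operator learning. *Spectral algorithms* solve it by applying a filter function to the empirical covariance operator of a kernel. Ridge regression, gradient descent and principal component regression (PCR) are the standard examples.

Meunier, Shen, Mollenhauer, Gretton and Li [13] proved learning rates for all such algorithms. Their rates are optimal when $\beta+p>\alpha$. In the complementary *hard regime* their bound contains a power of $\log n$, and they leave optimality open. In their theorem, the filter affects the rate only through its qualification. We show that in the hard regime its continuity matters as well.

**Overview of our contributions.** We find the exact worst-case rate in the hard regime for (i) filters with a jump and (ii) Hölder continuous filters. The table lists squared errors in the $\gamma$-norm.

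| Filter | Upper bound in [13] | Exact rate |
|---|---|---|
| With a jump (PCR) | $(\log^\theta n/n)^{(\beta-\gamma)/\alpha}$, $\theta>1$ | $(\log n/n)^{(\beta-\gamma)/\alpha}$ |
| Hölder (gradient descent) | $(\log^\theta n/n)^{(\beta-\gamma)/\alpha}$, $\theta>1$ | $n^{-(\beta-\gamma)/\alpha}$, minimax |

**Resonance effect of principal component regression.** The logarithm in earlier bounds comes from matrix concentration, so it could have been an artifact of the proofs. We construct one kernel and one input distribution on which PCR loses a logarithm for every large $n$ and every threshold.

**Learning rates of continuous spectral algorithms.** At the regularization level needed for the minimax rate, the empirical covariance no longer dominates the population covariance. We show that an estimator with a Hölder filter has almost no component in the directions where domination fails.

**Related Work.** The logarithmic bound in the hard regime goes back to Fischer and Steinwart [5] for ridge regression; see [17] for gradient methods. Zhang, Li and Lin [21] extended it to general filters and unbounded targets. Vector-valued versions are in [11] for ridge regression and in [13] for general filters. Recent optimality results for sketched spectral algorithms [19] also exclude the hard regime.

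The closest logarithm-free analysis is that of Mourtada and Rosasco [15]; see also [20]. They treat well-specified ridge regression for $\lambda\gtrsim1/n$, which corresponds to $\alpha=1$. We adopt their use of exchangeability. Their argument also uses the rank-one update formula of ridge regression and a deterministic bound on leverages. The first is unavailable for other filters, and the second fails for $\lambda\ll1/n$.

For bounded outputs, truncated estimators can be faster [8]. This is consistent with our lower bounds, since the targets here, as in [13], need not be uniformly bounded. Weak noise assumptions for well-specified ridge regression are studied in [14]. Kim et al. [10] obtain comparisons that favor PCR over monotone filters in linear regression. Our comparison concerns the worst case over a source ball and over bounded kernels.

**Structure of this paper.** Section 2 fixes the setting. Section 3 presents the lower bounds and Section 4 the upper bounds. All proofs are in the appendices.

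## 2 Background and Preliminaries

Let $X\sim\pi$ take values in a second countable locally compact Hausdorff space $\mathcal X$, and let $\mathcal Y\ne\{0\}$ be a separable real Hilbert space. Let $k$ be a measurable kernel with $k(x,x)\le\kappa^2$, separable reproducing kernel Hilbert space $\mathcal H$, and feature map $\phi(x)=k(x,\cdot)$. Given i.i.d. copies $(x_i,y_i)_{i\le n}$ of $(X,Y)$, put
$$C=\mathbb E[\phi(X)\otimes\phi(X)],\qquad \hat C=\frac1n\sum_{i=1}^n\phi(x_i)\otimes\phi(x_i).$$
We write $C_t=C+t$ and $\hat C_t=\hat C+t$, and $\mathcal N(t)=\operatorname{tr}(CC_t^{-1})$ for the effective dimension. The positive eigenvalues of $C$ are $\mu_1\ge\mu_2\ge\cdots$. The corresponding eigenfunctions $e_i$ are orthonormal in $L_2(\pi)$. Constants $c$ may change from line to line.

### 2.1 Vector-valued Regression

**Definition 1 (Filter function).** A family $g_\lambda:[0,\kappa^2]\to[0,\infty)$, with residual $r_\lambda(x)=1-xg_\lambda(x)$, is a filter of qualification $\rho>0$ if there are constants $E,\omega_\rho$ such that, for all $\lambda$ and $x$,
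$$x^ag_\lambda(x)\le E\lambda^{a-1}\quad(0\le a\le1),\qquad x^a|r_\lambda(x)|\le\omega_\rho\lambda^a\quad(0\le a\le\rho).$$

We study the same estimator as [13], associated with the operator-valued kernel $k\operatorname{Id}_{\mathcal Y}$:
$$\hat F_\lambda(x)=\frac1n\sum_{i=1}^n\big\langle\phi(x_i),g_\lambda(\hat C)\phi(x)\big\rangle\,y_i .$$

### 2.2 Interpolation Norms and Source Condition

For $F=\sum_ia_ie_i\in L_2(\pi;\mathcal Y)$ with $a_i\in\mathcal Y$, and $s\ge0$, let $\|F\|_s^2=\sum_i\mu_i^{-s}\|a_i\|_{\mathcal Y}^2$. We use the same notation for scalar functions. The case $s=0$ is the $L_2$-norm. The source condition requires that $F_*$ has such an expansion and that
$$\|F_*\|_\beta\le B.\tag{SRC}$$

### 2.3 Further Assumptions

For $0<p\le\alpha\le1$ we use the conditions
$$\mu_i\le D_2\,i^{-1/p}\quad\text{for all }i,\tag{EVD}$$
$$\sum_i\mu_i^\alpha e_i(x)^2\le A^2\quad\text{for $\pi$-almost all }x,\tag{EMB}$$
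$$\mathbb E\big[\|Y-F_*(X)\|_{\mathcal Y}^2\mid X\big]\le\sigma^2\quad\text{almost surely}.\tag{VAR}$$
Conditions (SRC), (EVD) and (EMB) are those of [13]. Their Bernstein condition bounds all conditional moments of the noise, and (VAR) keeps only the second.

## 3 Resonance Effect of Principal Component Regression

We first recall the result that we improve.

**Theorem 1 (Meunier et al. [13]).** *Assume (SRC), (EVD), (EMB) and the Bernstein condition, with $0\le\gamma\le1$ and $\gamma<\beta\le2\rho$. Fix $\theta>1$ and $\tau>\log6$. For suitable $\lambda_n$ and large $n$, with probability at least $1-6e^{-\tau}$,*
$$\|\hat F_{\lambda_n}-F_*\|_\gamma^2\le c\,\tau^2\begin{cases}(\log^\theta n/n)^{(\beta-\gamma)/\alpha},&\beta+p\le\alpha,\\ n^{-(\beta-\gamma)/(\beta+p)},&\beta+p>\alpha.\end{cases}$$

The second rate is minimax optimal [11, 21]. For the first, we say that a filter *has a jump* if $r_\lambda(x)=r(x/\lambda)$ for a function $r$ with distinct one-sided limits at some $x_0>0$. PCR has a jump, since $r(v)=\mathbf 1\{v<1\}$.

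**Theorem 2 (Resonance).** *Let $0<p<\alpha\le1$. There are a countable space $\mathcal X$, a distribution $\pi$ and a kernel $k$, with $\mu_i\asymp i^{-1/p}$ and (EMB) for $A^2=\kappa^2=3$, such that the following holds for all $0\le\gamma<\beta<1$ and noise-free outputs $Y=F_*(X)$.*

1. *There is $c>0$ such that, for all large $n$, every estimator $\hat F$ satisfies*
$$\sup_{\|F_*\|_\beta\le1}\mathbb E\|\hat F-F_*\|_\gamma^2\ge c\,n^{-(\beta-\gamma)/\alpha}.$$
2. *For every filter with a jump there is $c>0$ with the following property. For all large $n$ and every $\lambda>0$, some $F_*$ with $\|F_*\|_\beta\le1$ satisfies, with probability at least $1/10$,*
$$\|\hat F_\lambda-F_*\|_\gamma^2\ge c\,(\log n/n)^{(\beta-\gamma)/\alpha}.$$

The proof is in Appendix B. Part 1 is the standard two-point argument with an unobserved atom and serves as a benchmark. Part 2 is the new statement. It persists in expectation under centered noise, which only adds a variance term.

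The mechanism is as follows. Among polynomially many regions of probability $c\log n/n$, some contain no sample. A direction that lives mainly on these regions has population eigenvalue about $(\log n/n)^{1/\alpha}$, but its empirical eigenvalue can drop to the threshold. If the target also lies at the threshold, a very weak coupling mixes the two directions, as in degenerate perturbation theory [9]. One mixture lies just above the threshold and the other just below. PCR keeps only the first, and so moves half of the target's coefficient into the poorly observed direction.

## 4 Optimal rates for continuous spectral algorithms

**Definition 2 (Hölder filter).** A filter is *Hölder* if there are $\nu\in(0,1]$ and $H<\infty$ such that, for all $\lambda$ and $x,x'\in[0,\kappa^2]$,
$$\lambda\,|g_\lambda(x)-g_\lambda(x')|\le H\,(|x-x'|/\lambda)^\nu .$$

The bound $|g_\lambda'|\le c\lambda^{-2}$ is sufficient. It holds in the following examples.

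1. *Ridge regression,* $g_\lambda(x)=(x+\lambda)^{-1}$, and its iterated versions.
2. *Gradient descent,* $g_\lambda(x)=\eta\sum_{j<m}(1-\eta x)^j$ with $\lambda=1/m$ and $\eta\kappa^2\le1$, and gradient flow.
3. *Accelerated methods,* whose filters are polynomials of degree $O(\lambda^{-1/2})$. Here the bound follows from Markov's inequality for derivatives of polynomials.
4. *PCR with a softened threshold,* $g_\lambda(x)=x^{-1}\min\{1,(x/\lambda-1)_+/\varepsilon\}$, for any fixed $\varepsilon>0$.

**Learning rates:** Our main result is the following.

**Theorem 3 (Upper learning rates).** *Assume (SRC), (EVD), (EMB) and (VAR), with $0\le\gamma\le1$ and $\gamma<\beta\le2\rho$. The following bounds hold for all $n\ge2$, with $\lambda_n\le1$ and $c$ independent of $n$.*

1. *If $\beta+p\le\alpha$, the filter is Hölder and $\beta<2\rho$, then $\lambda_n\asymp n^{-1/\alpha}$ gives*
$$\mathbb E\|\hat F_{\lambda_n}-F_*\|_\gamma^2\le c\,n^{-(\beta-\gamma)/\alpha}.$$
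2. *If $\beta+p\le\alpha$, then for every filter $\lambda_n\asymp(\log n/n)^{1/\alpha}$ gives*
$$\mathbb E\|\hat F_{\lambda_n}-F_*\|_\gamma^2\le c\,(\log n/n)^{(\beta-\gamma)/\alpha}.$$
3. *If $\beta+p>\alpha$, then for every filter $\lambda_n\asymp n^{-1/(\beta+p)}$ gives*
$$\mathbb E\|\hat F_{\lambda_n}-F_*\|_\gamma^2\le c\,n^{-(\beta-\gamma)/(\beta+p)}.$$

In the hard regime $\beta<1$, so $\beta<2\rho$ holds for all four examples. Theorem 3 follows from a finite-sample bound, proved in Appendix C.

**Theorem 4 (Risk bound).** *Assume (SRC), (EMB) and (VAR), with $0\le\gamma\le1$ and $\gamma<\beta\le2\rho$. Let $c_0>0$, $n\ge2$ and $0<\lambda\le1$. Suppose that one of the following holds:*

- *(a) the filter is Hölder, $\beta<2\min\{\rho,1\}$ and $n\lambda^\alpha\ge c_0$;*
- *(b) $\beta\le2$ and $n\lambda^\alpha\ge c_0\log n$;*
- *(c) $\beta>2$ and $n\lambda^\beta\ge c_0$.*

*Then, with $c$ depending only on $\alpha,\beta,A,\kappa,c_0$ and the constants of the filter,*
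$$\mathbb E\|\hat F_\lambda-F_*\|_\gamma^2\le c\,\lambda^{-\gamma}\Big(B^2\lambda^\beta+\frac{\sigma^2\mathcal N(\lambda)}n\Big).$$

For noise-free outputs, case (a) gives the rate $n^{-(\beta-\gamma)/\alpha}$ even when $\beta+p>\alpha$. In the hard regime, Theorems 2 and 3 combine into a characterization.

**Corollary 5 (Optimal filters).** *Let $g_\lambda(x)=\lambda^{-1}G(x/\lambda)$ be a filter, where $[0,\infty)$ is a finite union of intervals $[v_j,v_{j+1})$ on each of which $G$ is Hölder continuous. Let $\beta+p\le\alpha$ and $0\le\gamma<\beta<2\rho$. Let $\mathcal P$ be the class of kernels and distributions satisfying the assumptions of Section 2, with fixed constants large enough to include Theorem 2. Then the minimax risk over $\mathcal P$ has order $n^{-(\beta-\gamma)/\alpha}$, and*
$$\inf_{\lambda>0}\ \sup_{\mathcal P}\ \mathbb E\|\hat F_\lambda-F_*\|_\gamma^2\asymp\begin{cases}n^{-(\beta-\gamma)/\alpha}&\text{if $G$ is continuous},\\(\log n/n)^{(\beta-\gamma)/\alpha}&\text{otherwise}.\end{cases}$$

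The main tool replaces the usual operator norm bound on $C_\lambda^{1/2}\hat C_\lambda^{-1/2}$, which fails at $\lambda\asymp n^{-1/\alpha}$. Write $\hat Sf=\frac1n\sum_if(x_i)\phi(x_i)$, and let $\|\chi\|_{C^\nu}$ be the sum of the supremum norm and the $\nu$-Hölder seminorm on $[0,1]$.

**Proposition 6 (Hölder multipliers).** *Assume (EMB) and $n\lambda^\alpha\ge c_0$. For all $\nu\in(0,1]$, $\chi\in C^\nu[0,1]$, $f\in L_2(\pi)$ and $v\in\mathcal H$,*
$$\mathbb E\big\|C_\lambda^{1/2}\chi(\lambda\hat C_\lambda^{-1})\hat C_\lambda^{-1}(\hat Sf+v)\big\|^2\le c\,\|\chi\|_{C^\nu}^2\big(\|f\|_{L_2}^2+\|C_\lambda^{-1/2}v\|^2\big),$$
*where $c$ depends only on $\alpha$, $\nu$ and $A^2/c_0$.*

We close with the scope of these results. By Markov's inequality, parts 1 and 2 of Theorem 3 strictly improve the rate in Theorem 1 at every fixed confidence level. We do not prove exponential tail bounds. The lower bounds are worst-case statements over kernels, and Theorem 2(2) concerns deterministic choices of $\lambda$. Filters that are continuous but not Hölder are covered only by parts 2 and 3 of Theorem 3.

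# Appendices

Appendix A collects standard facts. Appendix B proves Theorem 2. Appendix C derives the upper bounds from Proposition 6, which is proved in Appendix D.

## A Additional Background

By [5, Lemmas 11 and 13], (EVD) implies $\mathcal N(\lambda)\le c\lambda^{-p}$, and (EMB) implies
$$\|C_t^{-1/2}\phi(x)\|^2\le A^2t^{-\alpha}\qquad(t>0)\tag{A.1}$$
outside a $\pi$-null set, which we discard. For $h\in\mathcal H$, $t>0$ and $\gamma\in[0,1]$, the spectral theorem gives
$$\|h\|_\gamma^2\le\langle h,C^{1-\gamma}h\rangle\le t^{-\gamma}\|C_t^{1/2}h\|^2 .\tag{A.2}$$
The first inequality is an equality when $\gamma<1$.

For a scalar $f=\sum_ia_ie_i$, let $f_t=\sum_{\mu_i\ge t}a_ie_i\in\mathcal H$. Comparing coefficients gives
$$\|f-f_t\|_\gamma^2\le t^{\beta-\gamma}\|f\|_\beta^2\quad(0\le\gamma\le\beta),\qquad t^2\|C_t^{-1/2}f_t\|^2\le t^\beta\|f\|_\beta^2\quad(\beta\le2).\tag{A.3}$$

We use the following facts about positive operators; see [2, 3]. The functions $x/(x+\lambda)$ and $x^a$, $0\le a\le1$, are operator monotone and operator concave. Moreover,
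$$\|C^a-\hat C^a\|\le\|C-\hat C\|^a\quad(0<a\le1),\qquad\|C^a-\hat C^a\|\le a\kappa^{2a-2}\|C-\hat C\|_{\rm HS}\quad(a\ge1).\tag{A.4}$$

## B Resonance Effect for Filters with a Jump

**Construction.** The space $\mathcal X$ is a union of finite *blocks* of atoms. The feature vectors of each block span a Euclidean space, and these spaces are mutually orthogonal. The kernel is the inner product of the features. Thus $\mathcal H$ is the orthogonal sum of these spaces, and $C$ and $\hat C$ are block diagonal. There are three types of blocks. Below, $N$ ranges over the powers of two above a large constant $N_0$.

*Type I.* For each $i\ge i_0$, take one atom of mass $i^{-\alpha/p}$, with its feature scaled so that the covariance is $i^{-1/p}$.

*Type II.* For each $N$, take orthonormal $v_0,v_1$ and put $z=(v_0+v_1)/\sqrt2$. Take two atoms of mass $1/N$, with features $N^{(1-1/\alpha)/2}v_1$ and $N^{(1-2/\alpha)/2}z$. The covariance is $N^{-1/\alpha}v_1\otimes v_1+N^{-2/\alpha}z\otimes z$.

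*Type III.* For each $N$, put
$$d=\lfloor N^{p/20}\rfloor,\qquad w=\frac{\log d}{4N},\qquad\mu=w^{1/\alpha}.$$
There is one block for each $s\in\{\mu(1+d^{-3})^{-l}:l=0,\dots,d^4\}$. In an orthonormal basis $v_0,\dots,v_d$, define
$$V=d^{-2}\sum_{j=1}^d(v_0\otimes v_j+v_j\otimes v_0),\qquad P=\sum_{j=1}^dv_j\otimes v_j,$$
so that $\|V\|=d^{-3/2}$. The block consists of

- $d+1$ *frequent* atoms of mass $d^{-6}$, with features $d^3\sqrt s\,(1+V)^{1/2}v_j$ for $0\le j\le d$;
- $d$ *rare* atoms of mass $w$, with features $\sqrt{\mu/w}\,v_j$ for $1\le j\le d$.

Its covariance is $s(1+V)+\mu P$.

**Verifying the assumptions.** The blocks at level $N$ have total mass $O(1/d)$, and $\alpha/p>1$. For large $i_0$ and $N_0$, the total mass is therefore below one. We give the remaining mass to an atom with feature zero.

Level $N$ contributes $O(N^{p/4})$ eigenvalues, all at most $N^{-1/2}$. Types II and III thus have $O(x^{-p/2})$ eigenvalues above $x$. Together with Type I, this gives $\mu_i\asymp i^{-1/p}$.

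Let $x$ lie in a block with covariance $C'$. Since $\pi(x)\,\phi(x)\otimes\phi(x)\preceq C'$, we have $\langle\phi(x),C'^{-1}\phi(x)\rangle\le1/\pi(x)$. Hence, for all three types,
$$\sum_i\mu_i^\alpha e_i(x)^2=\langle\phi(x),C'^{\alpha-1}\phi(x)\rangle\le\|C'\|^\alpha/\pi(x)\le3 .$$
As $\|C\|\le1$, this also gives $k(x,x)\le3$.

It suffices to use targets $F_*=fy_0$, where $y_0\in\mathcal Y$ is a unit vector and $f$ lies in one block.

**Proof of Theorem 2(1).** Choose a Type I atom with mass in $[1/(4n),1/(2n)]$. Its eigenvalue is $m\asymp n^{-1/\alpha}$. Let $f$ lie in its block, with $\|f\|_\beta=1$. With probability at least $1/2$ the atom is not sampled, and then $f$ and $-f$ produce the same data. The average of the two risks is therefore at least $\frac12\|f\|_\gamma^2=\frac12m^{\beta-\gamma}$. ∎

**Proof of Theorem 2(2).** Choose the level $N$ with $N\le n<2N$, so that $\mu\asymp(\log n/n)^{1/\alpha}$. Let $\xi=\lambda x_0$ be the location of the jump. For noise-free data the error is $-r_\lambda(\hat C)f$. By homogeneity, we need a deterministic $f\neq0$ such that, with probability at least $1/10$,
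$$\|r_\lambda(\hat C)f\|_\gamma^2\ge c\,\mu^{\beta-\gamma}\|f\|_\beta^2.\tag{B.1}$$
For a unit vector $f$, Jensen's inequality gives $\|f\|_\beta^2\le\langle f,Cf\rangle^{1-\beta}$. If $C\succeq m\Pi$ for a projection $\Pi$, operator monotonicity gives $\|h\|_\gamma^2\ge m^{1-\gamma}\|\Pi h\|^2$. All $o(1)$ terms below are uniform in $\lambda$.

*Case 1: $\xi>\mu$.* Let $f$ span a Type I block with eigenvalue $m\in[\mu/(16Ex_0),\mu/(8Ex_0)]$. By Markov's inequality, with probability at least $3/4$ its empirical eigenvalue satisfies $\hat m\le4m\le\lambda/(2E)$. Then $r_\lambda(\hat m)\ge1-E\hat m/\lambda\ge1/2$, and (B.1) follows.

*Case 2: $\xi<N^{-3/\alpha}$.* Take $f=v_0$ in the Type II block of level $N$. The probability that its first atom is absent from the sample and its second is present equals
$$(1-1/N)^n-(1-2/N)^n\ge e^{-2}-e^{-4}-o(1)>1/10 .$$
On this event the block of $\hat C$ is $\hat m\,z\otimes z$ with $\hat m\ge N^{-2/\alpha}/2$. Qualification gives $r_\lambda(\hat m)=o(1)$, so $\langle v_1,r_\lambda(\hat C)v_0\rangle=-\frac12+o(1)$. Consequently
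$$\frac{\|r_\lambda(\hat C)v_0\|_\gamma^2}{\|v_0\|_\beta^2}\ge c\,N^{-(1-\gamma)/\alpha+2(1-\beta)/\alpha}=c\,N^{-(\beta-\gamma)/\alpha}N^{(1-\beta)/\alpha}.$$
This implies (B.1), because $\beta<1$.

*Case 3: $N^{-3/\alpha}\le\xi\le\mu$.* The grid of values $s$ extends below $\mu2^{-d}$. For large $N$, some Type III block therefore has $1\le s/\xi\le1+d^{-3}$. Take $f=v_0$ in this block.

By Chebyshev's inequality, the counts of all its frequent atoms have relative error at most $d^{-3}$, except with probability $(d+1)d^{12}/n=o(1)$. Let $n_j$ be the count of rare atom $j$, and let $\mathcal E=\{j:n_j=0\}$. Since $nw\le\frac12\log d$, we have $\mathbb E|\mathcal E|=d(1-w)^n\to\infty$. The events $\{n_j=0\}$ are pairwise negatively correlated, so $\mathbb P(\mathcal E=\emptyset)\le1/\mathbb E|\mathcal E|=o(1)$. We work outside these two exceptional events.

On the block,
$$Z:=\hat C/\xi-1=V+D+\Delta,\qquad D=\sum_{j=1}^d\frac{\mu\,n_j}{\xi\,nw}\,v_j\otimes v_j,\qquad\|\Delta\|\le6d^{-3}.$$
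The nonzero entries of $D$ are at least $1/\log d$. Define
$$e=|\mathcal E|^{-1/2}\sum_{j\in\mathcal E}v_j,\qquad\epsilon=d^{-2}|\mathcal E|^{1/2},\qquad y=d^{-2}\sum_{j\ge1,\,j\notin\mathcal E}\frac{v_j}{D_{jj}}.$$
Then $d^{-2}\le\epsilon\le d^{-3/2}$ and $\|y\|\le d^{-3/2}\log d$. We also have $Vv_0=\epsilon e+Dy$, $Ve=\epsilon v_0$ and $Dv_0=De=0$. The vectors $z_\pm=v_0\pm e-y$ therefore satisfy
$$\|(Z\mp\epsilon)z_\pm\|=\|\pm\epsilon y-Vy+\Delta z_\pm\|=O(d^{-3}\log d)=o(\epsilon).$$
Hence, up to a vector of norm $o(1)$, $z_\pm$ lies in the spectral subspace of $Z$ for the interval $\pm[\epsilon/2,3\epsilon/2]$.

Let $r_+\ne r_-$ be the right and left limits of $r$ at $x_0$. Since $r_\lambda(\hat C)=r(x_0(1+Z))$ has norm at most $\omega_\rho$, we get $r_\lambda(\hat C)z_\pm=r_\pm z_\pm+o(1)$. Averaging the two identities gives
$$r_\lambda(\hat C)v_0=\frac{r_++r_-}2\,v_0+\frac{r_+-r_-}2\,e+o(1).$$
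As $C\succeq\mu P$, the squared $\gamma$-norm of this vector is at least $c\mu^{1-\gamma}$. Finally, $\|v_0\|_\beta^2\le s^{1-\beta}\le\mu^{1-\beta}$. This proves (B.1). ∎

## C Learning rates for spectral algorithms

We prove Theorem 4. In each of its cases $n\lambda^\alpha\ge c_0/2$, so Proposition 6 applies at $\lambda$ and at every larger parameter.

Let $f^{(j)}$ be the coordinates of $F_*$ in an orthonormal basis of $\mathcal Y$, so that $\sum_j\|f^{(j)}\|_\beta^2\le B^2$. Given the inputs, the noise variables are independent and centered. Hence
$$\mathbb E\|\hat F_\lambda-F_*\|_\gamma^2\le\sum_j\mathbb E\|g_\lambda(\hat C)\hat Sf^{(j)}-f^{(j)}\|_\gamma^2+\frac{\sigma^2}{n^2}\sum_{i=1}^n\mathbb E\|g_\lambda(\hat C)\phi(x_i)\|_\gamma^2 .$$
We bound the second term, the variance, in C.1. It then remains to prove the bias bound
$$\mathbb E\|g_\lambda(\hat C)\hat Sf-f\|_\gamma^2\le c\lambda^{\beta-\gamma}\qquad\text{for scalar $f$ with }\|f\|_\beta\le1.\tag{C.1}$$

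### C.1 Variance

Proposition 6 with $\chi=1$ and $f=0$, followed by the Cauchy–Schwarz inequality, gives
$$\mathbb E\,\hat C_\lambda^{-1}\preceq c\,C_\lambda^{-1}.\tag{C.2}$$
By (A.2), the variance is at most $\sigma^2\lambda^{-\gamma}n^{-1}\mathbb E\operatorname{tr}(C_\lambda\,g_\lambda(\hat C)^2\hat C)$. By Definition 1, the trace is at most
$$2E^2\big(\operatorname{tr}(C\hat C_\lambda^{-1})+\operatorname{tr}(\hat C\hat C_\lambda^{-1})\big).$$
Both traces have expectation at most $c\mathcal N(\lambda)$, the first by (C.2) and the second by operator concavity.

### C.2 Bias for Hölder filters

Assume (a). We write the filter as ridge regression plus dyadic corrections. Put $\rho_1=\min\{\rho,1\}$ and
$$\Delta(v)=\lambda g_\lambda(\lambda v)-(1+v)^{-1},\qquad0\le v\le\kappa^2/\lambda .$$
This function is bounded and $\nu$-Hölder, uniformly in $\lambda$. Since $v\Delta(v)=(1+v)^{-1}-r_\lambda(\lambda v)$, we also have $|\Delta(v)|\le c(1+v)^{-1-\rho_1}$. Extend $\Delta$ to $[0,\infty)$ by letting it go linearly to zero on an interval of length one. These properties are preserved.

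The functions $\zeta_j(v)=(1-|\log_2(1+v)-j|)_+$, $j\ge0$, are uniformly Lipschitz and sum to one. Let $\lambda_j=2^j\lambda$ and $q_j(x)=\lambda^{-1}(\Delta\zeta_j)(x/\lambda)$. Then
$$g_\lambda(x)=\frac1{x+\lambda}+\sum_{j\ge0}q_j(x).$$
With $u=\lambda_j/(x+\lambda_j)$ we have $q_j(x)=\lambda_j^{-1}u^2\varphi_j(u)$, where
$$\varphi_j(u)=2^ju^{-2}(\Delta\zeta_j)\big(2^j(u^{-1}-1)\big).$$
This function vanishes for $u\le1/3$. It satisfies $\|\varphi_j\|_\infty\le c2^{-j\rho_1}$ and $\|\varphi_j\|_{C^\nu}\le c4^j$. Fix $\rho_2\in(\beta/2,\rho_1)$. The inequality $\|\varphi\|_{C^{\vartheta\nu}}\le c\|\varphi\|_\infty^{1-\vartheta}\|\varphi\|_{C^\nu}^\vartheta$, with $\vartheta>0$ small, gives $\|\varphi_j\|_{C^{\vartheta\nu}}\le c2^{-j\rho_2}$.

Writing $U=\lambda_j\hat C_{\lambda_j}^{-1}$ and using $\hat Sf_{\lambda_j}=\hat Cf_{\lambda_j}$, we get
$$q_j(\hat C)\hat Sf=U\varphi_j(U)\,\hat C_{\lambda_j}^{-1}\hat S(f-f_{\lambda_j})+(1-U)\varphi_j(U)\,\hat C_{\lambda_j}^{-1}\lambda_jf_{\lambda_j}.$$
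Proposition 6 at $\lambda_j$, with (A.2) and (A.3), yields
$$\big(\mathbb E\|q_j(\hat C)\hat Sf\|_\gamma^2\big)^{1/2}\le c\,2^{-j\rho_2}\lambda_j^{(\beta-\gamma)/2}.$$
These bounds sum to at most $c\lambda^{(\beta-\gamma)/2}$. For the ridge term,
$$\hat C_\lambda^{-1}\hat Sf-f=\hat C_\lambda^{-1}\big(\hat S(f-f_\lambda)-\lambda f_\lambda\big)+(f_\lambda-f).$$
The same three results bound its root mean square $\gamma$-norm by $c\lambda^{(\beta-\gamma)/2}$. This proves (C.1) in case (a).

### C.3 Bias for general filters

Assume (b) or (c). In both cases $n\lambda^\alpha\ge c\log n$. We use the classical decomposition [7, 3, 12]
$$h:=g_\lambda(\hat C)\hat Sf-f_\lambda=g_\lambda(\hat C)\hat S(f-f_\lambda)-r_\lambda(\hat C)f_\lambda .$$
By (A.2) and (A.3), it suffices to show $\mathbb E\|C_\lambda^{1/2}h\|^2\le c\lambda^\beta$. We first prove
$$\mathbb E\|\hat C_\lambda^{1/2}h\|^2\le c\lambda^\beta.\tag{C.3}$$
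Let $\|\cdot\|_n$ be the empirical $L_2$-norm. The first term of $h$ satisfies
$$\|\hat C_\lambda^{1/2}g_\lambda(\hat C)\hat S(f-f_\lambda)\|^2\le2E^2\|f-f_\lambda\|_n^2,$$
and the right side has expectation at most $2E^2\lambda^\beta$.

For the second term, suppose first that $\beta\le2$. Qualification gives
$$\|\hat C_\lambda^{1/2}r_\lambda(\hat C)f_\lambda\|^2\le c\lambda^\beta\langle f_\lambda,\hat C_\lambda^{1-\beta}f_\lambda\rangle .$$
We have $\mathbb E\hat C_\lambda^{1-\beta}\preceq cC_\lambda^{1-\beta}$. For $\beta\le1$ this is operator concavity. For $1<\beta\le2$ it follows from $\mathbb E\hat C_\lambda^{1-\beta}\preceq(\mathbb E\hat C_\lambda^{-1})^{\beta-1}$ and (C.2). Since $\langle f_\lambda,C_\lambda^{1-\beta}f_\lambda\rangle\le2$, (C.3) follows.

If $\beta>2$, write $f_\lambda=C^av$ with $a=(\beta-1)/2$ and $\|v\|\le1$. Replacing $C^a$ by $\hat C^a$ gives
$$\|\hat C_\lambda^{1/2}r_\lambda(\hat C)f_\lambda\|^2\le c\lambda^\beta+c\lambda\|C^a-\hat C^a\|^2 .$$
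By (A.4) and $\mathbb E\|C-\hat C\|_{\rm HS}^2\le\kappa^4/n$, the last term has expectation at most $c\lambda n^{-\min\{a,1\}}$. This is at most $c\lambda^\beta$, because $n^{-1}\le c\lambda^\beta$ and $\beta\min\{a,1\}\ge\beta-1$. So (C.3) holds again.

Now apply Lemma 11 below with $D=(\beta+1)/\alpha$, and let $\Omega=\bigcup_i\Omega_i$. On $\Omega$ we have $C_\lambda\preceq c\hat C_\lambda$, so (C.3) applies. For every sample,
$$\|C_\lambda^{1/2}h\|^2\le(\kappa^2+1)\|h\|^2\le c\lambda^{-1}\big(\|f-f_\lambda\|_n^2+1\big).$$
Since $\Omega^c\subseteq\Omega_i^c$ and $\Omega_i$ is independent of $x_i$, the expectation of the right side over $\Omega^c$ is at most $c\lambda^{-1}n^{-D}\le c\lambda^\beta$. This proves (C.1) and Theorem 4. ∎

### C.4 Proofs of Theorem 3 and Corollary 5

Insert $\mathcal N(\lambda)\le c\lambda^{-p}$ in Theorem 4. Each choice of $\lambda_n$ in Theorem 3 satisfies $\lambda_n^{-p}/n\le c\lambda_n^\beta$. Part 1 follows from (a), part 2 from (b), and part 3 from (b) or (c).

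In Corollary 5, if $G$ is continuous then the filter is Hölder, and Theorems 3(1) and 2(1) match. Applied to ridge regression, the same two results give the minimax order. If $G$ is discontinuous, then $r(v)=1-vG(v)$ has distinct one-sided limits at some $v_j>0$, and Theorems 3(2) and 2(2) match. ∎

## D Auxiliary Results

The proof of Proposition 6 rests on Lemma 9. If deleting samples changes a random vector by a controlled amount, with constant $\Theta$, that lemma compares its population and empirical norms with a loss of only $\Theta^\delta$, for any $\delta>0$. This loss is small enough to sum over polynomial approximations of a Hölder function.

The use of deletions follows stability analysis [4, 15]. The weights below are modeled on the query magnitudes in the hybrid argument of [1]. The spanning tree estimate is in the spirit of tree-graph bounds for cluster expansions [16].

### D.1 Stable weights and tame families

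Extend the inputs to an infinite i.i.d. sequence, and write $[N]=\{1,\dots,N\}$. For finite $I\subset\mathbb N$ put
$$\psi(x)=\frac{\phi(x)}{\sqrt{n\lambda}},\qquad\psi_i=\psi(x_i),\qquad S_I=\sum_{i\in I}\psi_i\otimes\psi_i,\qquad\Sigma=\frac C\lambda=n\int\psi\otimes\psi\,d\pi .$$
With $A_0=\max\{1,A^2/c_0\}$, (A.1) becomes
$$\langle\psi(x),(\Sigma+t)^{-1}\psi(x)\rangle\le A_0t^{-\alpha}.\tag{D.1}$$
We complexify $\mathcal H$, with inner products linear in the second argument. In D.1–D.4, constants may depend on $\alpha$, $A_0$ and the parameters $l,D,\delta,\nu$, but on nothing else. We always write $J=I\setminus Q$, where $Q\subseteq I$.

A **weight** is a family of vectors $a_I\in[0,\infty)^I$, extended by zero outside $I$. We require that $a_I(i)$ is a measurable function of $x_i$ and $(x_j)_{j\in I\setminus\{i\}}$ that is symmetric in the latter and depends on $(I,i)$ only through $|I|$. Put
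$$M(a)=\sup_{N\ge n}n\,\mathbb E\,a_{[N]}(1)^2,\qquad a(Q)=\sum_{u\in Q}a_I(u).$$
For $\Theta\ge1$, the weight is **$\Theta$-stable** if $\|a_J-a_I\|_{\ell_2}\le\Theta\,a(Q)$ for all $Q\subseteq I$.

Let $h_I\in\mathcal H$ be a symmetric measurable function of $(x_i)_{i\in I}$, again depending on $I$ only through $|I|$. The family $h$ is **$\Theta$-tame** if there is a $\Theta$-stable weight $a$ with $M(a)\le\Theta^2$ such that, for all $Q\subseteq I$ and $N\ge n$,
$$\|(S_J+\Sigma+1)^{1/2}(h_J-h_I)\|\le\Theta\,a(Q),\qquad\mathbb E\|(S_{[N]}+\Sigma+1)^{1/2}h_{[N]}\|^2\le\Theta^2N/n .$$
A linear combination of at most $\Theta$ such families, with coefficients of modulus at most one, is $\Theta^2$-tame. As its weight, take the square root of the sum of the squared weights.

### D.2 Stable weights put little mass on bad samples

Given $\Lambda\ge1$, put $t=(A_0\Lambda^2)^{1/\alpha}$ and $\Sigma'=\Sigma/\Lambda$. For integers $b\ge0$ define
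$$R_I=(S_I+\Sigma'+t)^{-1},\qquad P_I=R_I^{1/2}\Sigma'R_I^{1/2},\qquad R_{I,b}=R_I^{1/2}P_I^bR_I^{1/2},$$
$$\Gamma_b^I(x,x')=\langle\psi(x),R_{I,b}\psi(x')\rangle .$$
An index $i$ used as an argument stands for $x_i$. Since $0\preceq P_I\preceq1$, the diagonal $\Gamma_b^I(x,x)$ is nonincreasing in $b$. From (D.1), $R_I\preceq\Lambda(\Sigma+t)^{-1}$ and $S_I\preceq R_I^{-1}$, we obtain
$$|\Gamma_b^I|\le\frac1\Lambda,\qquad\sum_{j\in I}\Gamma_b^I(x,j)^2\le\Gamma_{2b}^I(x,x),\qquad\frac n\Lambda\int\Gamma_b^I(x,x')^2d\pi(x')=\Gamma_{2b+1}^I(x,x).\tag{D.2}$$
For $|z|<1$ we have $\sum_bz^bR_{I,b}=(R_I^{-1}-z\Sigma')^{-1}$. Comparing coefficients in the resolvent identity gives
$$R_{J,b}=R_{I,b}+\sum_{b'+b''=b}R_{J,b'}S_QR_{I,b''}.\tag{D.3}$$
If $\Lambda\ge2|Q|$, iterating (D.3) gives an expansion over walks:
$$\Gamma_b^J(x,x')=\sum_{r\ge1}\ \sum_{b_1+\dots+b_r=b}\ \sum_{u_1,\dots,u_{r-1}\in Q}\Gamma_{b_1}^I(x,u_1)\cdots\Gamma_{b_r}^I(u_{r-1},x').\tag{D.4}$$
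There are at most $r^b|Q|^{r-1}$ terms of length $r$, each of modulus at most $\Lambda^{-r}$. The same count shows that the remainder of the iteration tends to zero.

**Lemma 7 (Spreading).** *Fix $l\ge0$, and let $a$ be $\Theta$-stable. For $i\in I$ define*
$$\tilde a_I(i)^2=a_I(i)^2+\sum_{b\le l}\sum_{j\in I}\Gamma_b^I(i,j)^2a_I(j)^2 .$$
*Then $\tilde a$ is $c\Theta$-stable and $M(\tilde a)\le(l+2)M(a)$.*

*Proof.* The bound on $M$ follows by summing over $i$, using (D.2) and exchangeability. For $i\in J$ and $j\in I$, (D.3) shows that $\Gamma_b^J(i,j)a_J(j)-\Gamma_b^I(i,j)a_I(j)$ equals
$$\Gamma_b^J(i,j)\big(a_J(j)-a_I(j)\big)+\sum_{b'+b''=b}\sum_{u\in Q}\Gamma_{b'}^J(i,u)\Gamma_{b''}^I(u,j)a_I(j).$$
By (D.2), $\sum_{i\in J}\Gamma_{b'}^J(i,x)^2\le1$ for all $x$ and $b'$. The displayed array therefore has $\ell_2(J\times I)$-norm at most $\Theta a(Q)+(l+1)\tilde a(Q)$. Sum over $b\le l$ and apply the reverse triangle inequality to each row. The coordinates $i\in Q$ contribute at most $\tilde a(Q)$. ∎

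Call $i\in I$ **$l$-good in $I$** if $\Gamma_b^I(i,i)\le\Lambda^{-b/4}$ for all $b\le2l$, and **$l$-bad** otherwise.

**Lemma 8.** *For all $l\ge0$ and $D\ge1$ there is $c$ such that, for all $\Lambda\ge1$, all $N\ge n$ and every $\Lambda^D$-stable weight $a$,*
$$n\,\mathbb E\big[a_{[N]}(1)^2\,\mathbf 1\{1\text{ is $l$-bad in }[N]\}\big]\le c\,\Lambda^{-D}M(a).$$

*Proof.* We use induction on $l$, for all $D$ at once. No index is $0$-bad. Assume the claim for $l$, fix $D$, and put $q=\lceil6D\rceil$. The claim is trivial for bounded $\Lambda$, so we take $\Lambda$ large, and in particular $\Lambda\ge2q$.

*Adding samples.* An $l$-good index with $\Gamma_{2l+1}(i,i)\le\Lambda^{-(l+1)/2}$ is $(l+1)$-good. It therefore suffices to bound
$$T:=n\,\mathbb E\Big[a_{[N]}(1)^2\big(\Lambda^{(l+1)/2}\,\Gamma_{2l+1}^{[N]}(1,1)\big)^q\Big].$$
Let $J=[N]$, $I=[N+q]$, $Q=I\setminus J$ and $V=Q\cup\{1\}$. Stability gives $a_J(1)^2\le c\Lambda^{2D}\sum_{v\in V}a_I(v)^2$. The identity in (D.2) then yields
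$$T\le c\,\Lambda^{2D-q/2}\,n^{q+1}\sum_{v\in V}\mathbb E\Big[a_I(v)^2\prod_{u\in Q}\Lambda^{l/2}\,\Gamma_l^J(1,u)^2\Big].\tag{D.5}$$

*A spanning tree bound.* Put $W_\vartheta(i,j)^2=\sum_{b\le l}\vartheta^{2b}\Gamma_b^I(i,j)^2$. Suppose that either $\vartheta=1$, or $\vartheta=\Lambda^{1/4}$ and all indices in $V$ are $l$-good in $I$. For $i\in V$ and $b\le l$, (D.2) gives $\sum_{j\in I}\vartheta^{2b}\Gamma_b^I(i,j)^2\le1$. In particular,
$$\sum_{j\in I}W_\vartheta(i,j)^2\le l+1 .\tag{D.6}$$

Take a spanning tree on $V$ of maximal total $W_\vartheta$-weight, rooted at $1$. For $u\in Q$, let $e_u$ join $u$ to its parent. Removing $e_u$ splits $V$ into two parts, one containing $1$ and the other $u$. By maximality, every edge between the parts has weight at most $W_\vartheta(e_u)$.

Expand $\vartheta^l\Gamma_l^J(1,u)$ by (D.4), attaching $\vartheta^{b_i}$ to the $i$th factor. Each walk crosses between the two parts, so one factor has modulus at most $W_\vartheta(e_u)$. The other $r-1$ factors have modulus at most one. At least $r-1-l$ of them have $b_i=0$, and hence modulus at most $1/\Lambda$. Thus
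$$\vartheta^l|\Gamma_l^J(1,u)|\le W_\vartheta(e_u)\sum_{r\ge1}r^lq^{r-1}\Lambda^{-(r-1-l)_+}\le c\,W_\vartheta(e_u).$$
The edges $e_u$ exhaust the tree. Summing over all spanning trees $\mathcal T$ on $V$, we get
$$\prod_{u\in Q}\vartheta^{2l}\,\Gamma_l^J(1,u)^2\le c\sum_{\mathcal T}\prod_{e\in\mathcal T}W_\vartheta(e)^2.\tag{D.7}$$

*Exchangeability.* There are $N(N+1)\cdots(N+q-1)\ge n^q$ injections $V\to I$ that fix a given vertex. Relabeling by such an injection preserves expectations. After applying (D.7), we may therefore replace the factor $n^q$ in (D.5) by a sum over these injections.

Consider first the event that all indices in $V$ are $l$-good in $I$. Use (D.7) with $\vartheta=\Lambda^{1/4}$, keep the indicator of the event, and fix $v$. Sum over the images of the other vertices, from the leaves toward $v$. By (D.6), each sum contributes at most $l+1$. This event thus contributes at most $c\Lambda^{2D-q/2}M(a)\le c\Lambda^{-D}M(a)$ to (D.5).

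Otherwise, some $v'\in V$ is $l$-bad in $I$. Use (D.7) with $\vartheta=1$ and fix $v'$. Sum out the branches off the path from $v'$ to $v$, using (D.6). The path has length at most $q$. Hence the remaining sum, including the factor $a_I(v)^2$, is at most $a_I^{(q)}(v')^2$, where $a^{(q)}$ results from $q$ applications of Lemma 7. The contribution to (D.5) is at most
$$c\,\Lambda^{2D+lq/2}\,n\,\mathbb E\big[a_I^{(q)}(1)^2\,\mathbf 1\{1\text{ is $l$-bad in }I\}\big].$$
Put $D'=3D+lq/2$. For large $\Lambda$, the weight $a^{(q)}$ is $\Lambda^{D'}$-stable, and $M(a^{(q)})\le cM(a)$. The induction hypothesis for $(l,D')$ bounds the last display by $c\Lambda^{-D}M(a)$. ∎

### D.3 Comparison of population and empirical norms

**Lemma 9.** *For every $\delta>0$ there is $c$ such that every $\Theta$-tame family satisfies, with $h=h_{[n]}$ and $S=S_{[n]}$,*
$$\mathbb E\langle h,\Sigma h\rangle\le c\,\Theta^\delta\,\mathbb E\langle h,(S+1)h\rangle+c\,\Theta^{-1}.$$

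*Proof.* Use the notation of D.2 with $\Lambda=\Theta^{\delta/(1+2/\alpha)}$, so that $\Lambda t=A_0^{1/\alpha}\Theta^\delta$. We may assume $\Lambda\ge2$, since otherwise $\Theta$ is bounded and tameness gives the claim. Define
$$h_{I,l}=(R_I\Sigma')^lh_I,\qquad m_b(I)=\|P_I^{b/2}R_I^{-1/2}h_I\|^2,\qquad\bar m_b=\sup_{N\ge n}\frac nN\,\mathbb E\,m_b([N]).$$
Then $m_b(I)$ is nonincreasing in $b$, and $\bar m_0\le t\Theta^2$. As in (D.2),
$$\sum_{i\in I}|\langle\psi_i,h_{I,l}\rangle|^2\le m_{2l}(I),\qquad n\int|\langle\psi(x),h_{I,l}\rangle|^2d\pi(x)=\Lambda\,m_{2l+1}(I).\tag{D.8}$$
We show by induction that, with constants depending on $l$,
$$\bar m_{2l}\le c\,t\,\Theta^4\Lambda^{-l/2}.\tag{D.9}$$
The case $l=0$ is clear. Assume (D.9) up to $l$. By (D.3),
$$h_{J,l}-h_{I,l}=(R_J\Sigma')^l(h_J-h_I)+\sum_{b<l}\sum_{u\in Q}R_{J,b}\psi_u\,\langle\psi_u,h_{I,l-b}\rangle.\tag{D.10}$$
Let $a$ be the weight of $h$, and set
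$$a_I^*(i)^2=a_I(i)^2+\sum_{b\le l}|\langle\psi_i,h_{I,b}\rangle|^2\qquad(i\in I).$$
We have $\|R_J^{-1/2}(h_J-h_I)\|\le\sqrt t\,\Theta a(Q)$ and $\|R_J^{-1/2}R_{J,b}\psi_u\|\le1$. So (D.10), with any $b\le l$ in place of $l$, gives
$$\|R_J^{-1/2}(h_{J,b}-h_{I,b})\|\le c\sqrt t\,\Theta\,a^*(Q).$$
Since $S_J\preceq R_J^{-1}$, the weight $a^*$ is $c\sqrt t\,\Theta$-stable. By (D.8), $M(a^*)\le ct\Theta^2$.

Now take $J=[N]$, $u=N+1$ and $Q=\{u\}$. Pairing (D.10) with $\psi_u$ gives
$$|\langle\psi_u,h_{J,l}\rangle|\le|\langle\psi_u,h_{I,l}\rangle|+\Gamma_{2l}^J(u,u)^{1/2}\sqrt t\,\Theta\,a_I(u)+\sum_{b<l}\Gamma_b^J(u,u)\,|\langle\psi_u,h_{I,l-b}\rangle|.$$
The right side is always at most $c\sqrt t\,\Theta\,a_I^*(u)$. If $u$ is $l$-good in $I$, then (D.4) also gives $\Gamma_b^J(u,u)\le c\Lambda^{-b/4}$ for $b\le2l$. Square, multiply by $n$ and take expectations. By (D.8) and exchangeability,
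$$\Lambda\,\mathbb E\,m_{2l+1}([N])\le c\sum_{b=0}^l\Lambda^{-b/2}\bar m_{2(l-b)}+ct\Theta^4\Lambda^{-l/2}+ct\Theta^2\,n\,\mathbb E\big[a_I^*(u)^2\mathbf 1\{u\text{ is $l$-bad in }I\}\big].$$
Both $t$ and $\Theta$ are bounded by fixed powers of $\Lambda$. Lemma 8, with $D$ large enough, therefore bounds the last term by $c\Lambda^{-l/2}$. By the induction hypothesis, the whole right side is at most $ct\Theta^4\Lambda^{-l/2}$. Since $m_{2l+2}\le m_{2l+1}$, this proves (D.9) for $l+1$.

Finally take $I=[n]$. For $x\in[0,1]$ we have $x\le\frac12+4^lx^{2l}$, so $m_1\le\frac12m_0+4^lm_{2l}$. Also $m_0=m_1+\langle h,(S+t)h\rangle$. Therefore
$$\mathbb E\langle h,\Sigma h\rangle=\Lambda\,\mathbb E\,m_1\le\Lambda t\,\mathbb E\langle h,(S+1)h\rangle+c\,\Lambda t\,\Theta^4\Lambda^{-l/2}.$$
Choose $l$, depending only on $\alpha$ and $\delta$, so that $\Lambda^{l/2}\ge\Theta^{5+\delta}$. ∎

### D.4 Proof of Proposition 6

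By homogeneity, assume that $\|\chi\|_{C^\nu}$, $\|f\|_{L_2}$ and $\|C_\lambda^{-1/2}v\|$ are at most one. We may also assume $\nu\le1/2$. Put
$$\eta_i=\frac{f(x_i)}{\sqrt n},\qquad\xi_I=\sum_{i\in I}\eta_i\psi_i+\frac v{\sqrt\lambda}.$$
With $S=S_{[n]}$, $\xi=\xi_{[n]}$ and $U=(S+1)^{-1}$, the claim reads
$$\mathbb E\|(\Sigma+1)^{1/2}\chi(U)U\xi\|^2\le c.\tag{D.11}$$
To obtain tame approximations, we add a small multiple of $\Sigma$. For $0<s\le1$ and $\theta\in\mathbb R$, let
$$U_I=(S_I+s\Sigma+1)^{-1},\qquad z_I=U_I\xi_I,\qquad w_I^\theta=e^{\mathrm i\theta U_I}z_I,\qquad|h|_I=\|U_I^{-1/2}h\|.$$
In the norm $|\cdot|_I$, the operator $e^{\mathrm i\theta U_I}$ is an isometry and $U_I$ is a contraction. We will use Duhamel's formula for bounded operators $T,T'$:
$$e^{\mathrm i\theta T'}z'-e^{\mathrm i\theta T}z=e^{\mathrm i\theta T'}(z'-z)+\mathrm i\int_0^\theta e^{\mathrm i(\theta-\tau)T'}(T'-T)e^{\mathrm i\tau T}z\,d\tau.\tag{D.12}$$

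**Lemma 10.** *The families $w_I^\theta$ and $U_Iw_I^\theta$ are $c(1+|\theta|)/s$-tame.*

*Proof.* For $i\in I$ define
$$a_I(i)^2=|\langle\psi_i,z_I\rangle-\eta_i|^2+|\langle\psi_i,U_Iw_I^\theta\rangle|^2+\int_0^1|\langle\psi_i,U_Iw_I^{\tau\theta}\rangle|^2d\tau .$$
By (D.1), $|U_J\psi_u|_J\le L:=\sqrt{A_0/s}$. Direct computation gives
$$z_J-z_I=\sum_{u\in Q}U_J\psi_u\big(\langle\psi_u,z_I\rangle-\eta_u\big),\qquad U_J-U_I=U_JS_QU_I .$$
With (D.12), for $0\le\tau\le1$ these identities imply
$$|w_J^{\tau\theta}-w_I^{\tau\theta}|_J\le L(1+|\theta|)\,a(Q),$$
$$|U_Jw_J^{\tau\theta}-U_Iw_I^{\tau\theta}|_J\le L(1+|\theta|)\,a(Q)+L\sum_{u\in Q}|\langle\psi_u,U_Iw_I^{\tau\theta}\rangle|.$$
The last sum is at most $a(Q)$, both at $\tau=1$ and in the norm of $L_2([0,1],d\tau)$. Since $\sum_{i\in J}|\langle\psi_i,h\rangle|^2\le|h|_J^2$, the weight $a$ is $cL(1+|\theta|)$-stable.

Moreover,
$$|U_Iw_I^{\tau\theta}|_I\le|w_I^{\tau\theta}|_I=|z_I|_I\le\Big(\sum_{i\in I}\eta_i^2\Big)^{1/2}+s^{-1/2}.$$
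Hence $\mathbb E|z_{[N]}|_{[N]}^2\le4N/(ns)$ for $N\ge n$, and $M(a)\le c/s$. The lemma follows from $S_I+\Sigma+1\preceq s^{-1}U_I^{-1}$. ∎

For $s=2^{-m}$ and $I=[n]$, denote these objects by $U_m$, $z_m$, $w_m^\theta$ and $|\cdot|_m$. Write
$$\mathsf P(h)^2=\mathbb E\langle h,\Sigma h\rangle,\qquad\mathsf N(h)^2=\mathbb E\langle h,(S+1)h\rangle\le\mathbb E|h|_m^2 .$$
Let $\chi_m$ be the Fejér mean of order $K_m=\lceil2^{m/20}\rceil$ of the even $2$-periodic extension of $\chi$. It is a combination of at most $2K_m+1$ exponentials $e^{\mathrm i\theta u}$, with $|\theta|\le4K_m$ and coefficients of modulus at most one. Since $\nu<1$, it satisfies $\|\chi_m-\chi\|_\infty\le cK_m^{-\nu}$; see [6, Chapter I]. Put $h_m=\chi_m(U_m)z_m$.

By Lemma 10 and the remark on linear combinations in D.1, the families $z_m$, $U_mw_m^\theta$ with $|\theta|\le4K_m$, and $h_{m+1}-h_m$ are $c16^m$-tame. For each of them and each $\delta>0$, Lemma 9 gives
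$$\mathsf P(h)\le c_\delta\big(2^{\delta m}\mathsf N(h)+2^{-m}\big).\tag{D.13}$$
Also, $U_{m+1}-U_m=2^{-m-1}U_{m+1}\Sigma U_m$. Hence, for every vector $w$,
$$|(U_{m+1}-U_m)w|_{m+1}\le2^{-m/2}\|\Sigma^{1/2}U_mw\|.\tag{D.14}$$

*Step 1: the vectors $z_m$ are bounded.* Let $Z_m=(\mathbb E|z_m|_m^2)^{1/2}$, so that $Z_0\le2$. Use $|\cdot|_{m+1}\le|\cdot|_m$, then (D.14) with $w=\xi$, and then (D.13) with $\delta=1/4$. This gives
$$Z_{m+1}\le Z_m+2^{-m/2}\mathsf P(z_m)\le Z_m+c2^{-m/4}(Z_m+1).$$
Therefore $\sup_mZ_m\le c$. By (D.13), $\mathsf P(z_m)$ and $\mathsf P(U_mw_m^\theta)$ are at most $c2^{m/4}$ for $|\theta|\le4K_m$.

*Step 2: the increments are small in the empirical norm.* By (D.12), (D.14) and Step 1,
$$\mathsf N(w_{m+1}^\theta-w_m^\theta)\le cK_m2^{-m/4}\qquad(|\theta|\le4K_m).$$
Write $h_{m+1}-h_m$ as the sum of $(\chi_{m+1}-\chi_m)(U_{m+1})z_{m+1}$ and $\chi_m(U_{m+1})z_{m+1}-\chi_m(U_m)z_m$. We obtain
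$$\mathsf N(h_{m+1}-h_m)\le cK_m^{-\nu}+cK_m^22^{-m/4}\le c2^{-\nu m/20}.$$

*Step 3: summation.* Applying (D.13) with $\delta=\nu/40$ gives $\mathsf P(h_{m+1}-h_m)\le c2^{-\nu m/40}$. Tameness gives $\mathsf P(h_0)\le c$, so $\sup_m\mathsf P(h_m)\le c$. For every sample, $h_m\to\chi(U)U\xi$ in $\mathcal H$. Since also $\mathsf N(h_m)\le Z_m\le c$, Fatou's lemma proves (D.11). ∎

### D.5 A concentration inequality

The following standard estimate is used only in C.3.

**Lemma 11.** *Assume (EMB). For every $D\ge1$ there are $c_1,c_2$, depending only on $D,\alpha,A,\kappa$, such that for $n\ge2$ and $t=c_1(\log n/n)^{1/\alpha}$, each event*
$$\Omega_i=\Big\{C\preceq\frac4n\sum_{j\le n,\,j\ne i}\phi(x_j)\otimes\phi(x_j)+t\Big\}$$
*has probability at least $1-c_2n^{-D}$.*

*Proof.* We use [18, Theorem 7.7.1]. It states that for independent centered Hermitian matrices $X_j\preceq1$ with $\sum_j\mathbb EX_j^2\preceq V$, and for $x\ge\|V\|^{1/2}+1/3$,
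$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge x\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+x/3}\Big).$$
Take $X_j=C_t^{-1/2}(C-\phi(x_j)\otimes\phi(x_j))C_t^{-1/2}$ for $j\ne i$. We compress these operators to finitely many leading eigenvectors of $C$ and pass to the limit at the end.

By (A.1), $\mathbb EX_j^2\preceq A^2t^{-\alpha}CC_t^{-1}$. Let $V$ be $(n-1)A^2t^{-\alpha}$ times the operator obtained from $CC_t^{-1}$ by raising its top eigenvalue to one. For large $c_1$, the choice $x=(n-1)/2$ is admissible, and it gives
$$\mathbb P(\Omega_i^c)\le4\Big(1+\frac{\kappa^2}t\Big)\exp\Big(-\frac{n-1}{8A^2t^{-\alpha}+4/3}\Big).$$
This is at most $c_2n^{-D}$ when $c_1$ and $c_2$ are large enough. ∎
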